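\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{t_{\mathcal{O}}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\DTV}[2]{\mathrm{D}_{\mathrm{TV}}\left(#1,#2\right)}

\title{A short proof of near-linear time sampling\\ for matroid independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Chen, Guo, Zhang, and Zou that weighted independent sets of a matroid can be sampled in near-linear time with an independence oracle.
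The sampler adds and deletes random elements, starting from a random subset of the greedy basis.
By Jensen's inequality, every step contracts an explicit potential.
The proof uses no log-concave polynomials, local-to-global theorems, or functional inequalities.
\end{abstract}

\section{Introduction}

Fix a matroid $\M=([n],\I)$ with $n\ge2$, and give each element $i$ an external field $\lambda_i>0$.
We are interested in drawing an independent set from the distribution
\[
  \forall S\in\I,\qquad \mu(S)\propto\prod_{i\in S}\lambda_i,
\]
when $\M$ is accessed through an independence oracle that answers a query in time $\tO$.
Write $\lambda_{\max}:=\max_i\lambda_i$ and $\Lambda:=\sum_i\lambda_i$.

Chen, Guo, Zhang, and Zou~\cite{CGZZ23} gave a near-linear time algorithm for this task.
They encode $\mu$ as a homogeneous distribution on $2n$ elements and implement its down-up walk by rejection sampling.
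Their analysis rests on three substantial results: the strong log-concavity of the homogenized independence polynomial~\cite{ALOV18,BH20}, its preservation under polarization~\cite{BH20}, and the optimal mixing time of the down-up walk~\cite{CGM21,ALOVV21}.

Later work analyses single-element updates on $\I$ directly.
Chen, Chen, Chen, Yin, and Zhang~\cite{CCCYZ25} proved a modified log-Sobolev inequality for the Glauber dynamics, using a trickle-down theorem for the field dynamics, entropic stability, and a comparison of the two chains.
Chen and Wang~\cite{CW26} proved a stronger inequality for birth-death chains, using Bakry--\'Emery calculus and Poisson stochastic localization.
G\"obel, Jenssen, Michelen, Pappik, Perkins, and Schiller~\cite{GJMPPS26}, adapting~\cite{KKO13}, found a short proof of the spectral gap.
They note that it does not recover the modified log-Sobolev inequality, and the usual mixing bound from the gap alone is quadratic in $n$.

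Here we obtain the near-linear bound directly from the matroid axioms.
As in~\cite{CGZZ23}, arithmetic on real numbers and drawing a uniform real number have unit cost.

\begin{theorem}\label{thm:main}
Given an independence oracle for $\M$, the fields $\lambda_1,\dots,\lambda_n>0$, and $\eps\in(0,1)$, one can generate a random $S\in\I$ whose law is within total variation distance $\eps$ of $\mu$ in worst-case time
\[
  O\big((n+\Lambda)\log(n/\eps)\,(\log n+\tO)\big).
\]
\end{theorem}

Since $n+\Lambda\le(1+\lambda_{\max})n$, this contains the main theorem of~\cite{CGZZ23}, whose bound is $O\big((1+\lambda_{\max})n\log(n/\eps)(\log n+\tO)\big)$ in expectation.
We prove Theorem~\ref{thm:main} in Section~\ref{sec:algo}.

\begin{remark}\label{rem:ds}
The algorithm changes its current set by one element at a time, and only asks whether one more element can be added.
Thus $\tO$ may be taken to be the amortized cost of a dynamic data structure for these operations.
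\end{remark}

The proof resembles path coupling~\cite{BD97}.
We apply the same random move to two neighbouring sets $S$ and $S\cup\{i\}$, and track a divergence between the values of the current density at the two sets.
The sets remain neighbours or merge, unless the move adds an element parallel to $i$ in the contraction $\M/S$.
The main observation is that these exceptional moves do no harm on average over a parallel class: they replace the second argument of the divergence by the mean of the first, and the mean is the minimizer.
A greedy start then makes the initial potential at most $n^2$, whatever the fields are.

Several ingredients have appeared before.
Our potential is the right-hand side of Wu's inequality~\cite{Wu00}, in the form used in~\cite{CW26}, although we do not use that inequality.
Combining joint convexity with a commutation relation or a coupling is an established route to entropy decay in continuous time; see Chafa\"i~\cite{Cha06}, Caputo, Dai Pra, and Posta~\cite{CDP09}, and Conforti~\cite{Con22}.
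Our separation of the exceptional moves is the analogue of the commutator identity in~\cite{GJMPPS26}.
Parallel classes are also the matroid input to~\cite{ALOV19,CCCYZ25}.
To our knowledge, the one-step contraction for matroids (Lemma~\ref{lem:contract}) and the bound for the greedy start (Lemma~\ref{lem:start}) are new.

The application to all-terminal network reliability in~\cite{CGZZ23} carries over.

\begin{corollary}
Let $G=(V,E)$ be a connected simple graph in which each edge $e$ fails independently with probability $p_e\in(0,1)$.
The set of failed edges, conditioned on the surviving graph being connected, can be sampled within total variation distance $\eps$ in time
$O\big(\sum_{e\in E}(1-p_e)^{-1}\cdot\log(|V|/\eps)\log^2|V|\big)$.
\end{corollary}

\begin{proof}
The target is $\mu$ for the cographic matroid of $G$ with $\lambda_e=p_e/(1-p_e)$, so that $n+\Lambda=\sum_e(1-p_e)^{-1}$.
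An edge can be added to the failed set exactly when its endpoints remain connected after its removal.
Edge insertions, edge deletions, and connectivity queries can be supported in amortized time $O(\log^2|V|)$~\cite{WN13}.
Now apply Theorem~\ref{thm:main} and Remark~\ref{rem:ds}.
\end{proof}

\section{Preliminaries}

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.
Logarithms are natural, and $\DTV{\nu}{\nu'}:=\frac12\sum_S|\nu(S)-\nu'(S)|$.

\subsection{Matroid}

The family $\I$ contains $\varnothing$, is closed under taking subsets, and satisfies the augmentation axiom: whenever $S,T\in\I$ and $|S|<|T|$, some $i\in T\setminus S$ has $S+i\in\I$.
For $S\in\I$, let $A(S):=\{i\notin S: S+i\in\I\}$.
Call $i,j\in A(S)$ \emph{parallel at $S$} if $i=j$ or $S+i+j\notin\I$.

\begin{fact}\label{fact:parallel}
Being parallel at $S$ is an equivalence relation on $A(S)$.
\end{fact}

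\begin{proof}
Only transitivity needs checking.
Let $i,j,k\in A(S)$ be distinct, with $j$ parallel to both $i$ and $k$.
If $S+i+k$ were independent, we could augment $S+j$ by $i$ or by $k$, a contradiction.
\end{proof}

\subsection{Divergence}

For $a,b\ge0$, let
\[
  d(a,b):=a\log\frac ab-a+b,
\]
where $d(0,b)=b$, and $d(a,0)=\infty$ for $a>0$.
Note that $d(a,a)=0$.
The following properties are standard; the second holds for every Bregman divergence~\cite{BMDG05}.

\begin{fact}\label{fact:d}
The function $d$ satisfies the following.
\begin{enumerate}
\item[(a)] It is jointly convex on $[0,\infty)^2$.
\item[(b)] If $\bar a$ is the mean of $a_1,\dots,a_k\ge0$ with weights $w_1,\dots,w_k>0$, then
$\sum_jw_j\,d(a_j,\bar a)\le\sum_jw_j\,d(a_j,b)$ for all $b\ge0$.
\item[(c)] $d(a,b)\ge(\sqrt a-\sqrt b)^2$.
\end{enumerate}
\end{fact}

\begin{proof}
For (a), $d(a,b)=\sup_{\theta\in\mathbb R}\{\theta a-(e^\theta-1)b\}$ is a supremum of linear functions.
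For (b), when $\bar a,b>0$ the right side minus the left side equals $(\sum_jw_j)\,d(\bar a,b)\ge0$.
For (c), when $a,b>0$ apply $\log x\ge1-1/x$ at $x=\sqrt{a/b}$ to get $a\log(a/b)\ge2a-2\sqrt{ab}$.
The boundary cases of (b) and (c) are immediate.
\end{proof}

\subsection{Add-delete walk}

We use the usual birth-death chain on $\I$, in discrete time.
Let $\delta:=1/(n+\Lambda)$.

\begin{definition}
A step of the \emph{add-delete walk} $P$ applies one of $2n$ moves to the current set $S\in\I$, choosing the move $m$ with probability $p(m)$. For each $j\in[n]$:
\begin{itemize}
\item the move $\del_j$ has probability $\delta$, and maps $S$ to $S-j$;
\item the move $\add_j$ has probability $\delta\lambda_j$, and maps $S$ to $S+j$ if $S+j\in\I$ and to $S$ otherwise.
\end{itemize}
\end{definition}

Since $\mu(S+i)=\lambda_i\mu(S)$ for $i\in A(S)$, the walk is reversible with respect to $\mu$.
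Every state communicates with $\varnothing$ and $P(\varnothing,\varnothing)>0$, so the walk converges to $\mu$ from any start.
By reversibility, if a distribution $\nu$ has density $f=\nu/\mu$, then $\nu P$ has density
\[
  Pf(S)=\sum_mp(m)\,f(m(S)).
\]

\section{Our algorithm}\label{sec:algo}

The sampler is as follows.
\begin{enumerate}
\item Relabel the elements so that $\lambda_1\ge\dots\ge\lambda_n$. Starting from $B=\varnothing$, for $i=1,\dots,n$ add $i$ to $B$ if $B+i\in\I$.
\item Form $S_0\subseteq B$ by keeping each $j\in B$ independently with probability $\lambda_j/(1+\lambda_j)$.
\item Run the add-delete walk from $S_0$ for $t:=\lceil2(n+\Lambda)\log(6n^2/\eps)\rceil$ steps, and output the final set.
\end{enumerate}
To analyse it, define the \emph{potential} of a function $f:\I\to[0,\infty)$ by
\[
  \Phi(f):=\sum_{T\in\I}\sum_{i\in T}\mu(T)\,d\big(f(T),f(T-i)\big).
\]
Section~\ref{sec:contract} shows that the walk contracts $\Phi$, and that a distribution with small potential barely moves.
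Section~\ref{sec:start} bounds the initial potential and concludes the proof of Theorem~\ref{thm:main}.

\subsection{Contraction of the potential}\label{sec:contract}

\begin{lemma}\label{lem:contract}
If $\Phi(f)<\infty$, then $\Phi(Pf)\le(1-\delta)\,\Phi(f)$.
\end{lemma}

\begin{proof}
For $i\in[n]$ and $T\in\I$, put $g_i(T):=d(f(T),f(T-i))$.
This is finite, and it is zero when $i\notin T$.

Fix $S\in\I$ and a class $C\subseteq A(S)$ of elements parallel at $S$.
Let
\[
  \lambda_C:=\sum_{j\in C}\lambda_j,\qquad \bar f:=\frac1{\lambda_C}\sum_{j\in C}\lambda_jf(S+j).
\]
Call the moves $\add_j$ with $j\in C$ \emph{exceptional}, and all other moves \emph{ordinary}.
For $i\in C$, we compare the effect of a move on $S+i$ and on $S$.
\begin{itemize}
\item An exceptional move $\add_j$ fixes $S+i$ and maps $S$ to $S+j$.
\item An ordinary move $m$ satisfies $m(S)=m(S+i)-i$.
This is clear for deletions, including $\del_i$.
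For $\add_j$ with $j\notin C$, the sets $S+j$ and $S+i+j$ are both independent if $j\in S$ or $j\in A(S)\setminus C$, and both dependent otherwise.
\end{itemize}
Consequently, the pair $\big(Pf(S+i),Pf(S)\big)$ is the convex combination
\[
  \sum_{m\text{ ordinary}}p(m)\,\Big(f\big(m(S+i)\big),\,f\big(m(S+i)-i\big)\Big)\;+\;\delta\lambda_C\,\big(f(S+i),\,\bar f\,\big).
\]
Let $R_i:=\sum_{m\text{ ordinary}}p(m)\,g_i(m(S+i))$.
Jensen's inequality (Fact~\ref{fact:d}(a)) and the definition of $P$ give, respectively,
\begin{align*}
  d\big(Pf(S+i),Pf(S)\big)&\le R_i+\delta\lambda_C\,d\big(f(S+i),\bar f\,\big),\\
  Pg_i(S+i)&=R_i+\delta\lambda_C\,d\big(f(S+i),f(S)\big).
\end{align*}
Multiply both lines by $\mu(S+i)=\lambda_i\mu(S)$ and sum over $i\in C$.
As $\bar f$ is the mean of the values $f(S+i)$ with weights $\lambda_i$, Fact~\ref{fact:d}(b) yields
\[
  \sum_{i\in C}\mu(S+i)\,d\big(Pf(S+i),Pf(S)\big)\le\sum_{i\in C}\mu(S+i)\,Pg_i(S+i).
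\]
By Fact~\ref{fact:parallel}, summing over all $S$ and $C$ counts every pair $(T,i)$ with $i\in T\in\I$ exactly once, as $T=S+i$.
Using reversibility, we get
\[
  \Phi(Pf)\le\sum_{i}\sum_{T\ni i}\mu(T)\,Pg_i(T)
  =\sum_i\sum_{U\in\I}\mu(U)\,g_i(U)\sum_{T\ni i}P(U,T).
\]
Only sets $U$ containing $i$ contribute.
For these the innermost sum is $1-\delta$, because $\del_i$ is the only move that removes $i$.
Hence the right side equals $(1-\delta)\Phi(f)$.
\end{proof}

\begin{lemma}\label{lem:step}
If $\nu$ has density $f$ and $\Phi(f)<\infty$, then $\DTV{\nu}{\nu P}\le\delta\big(2\sqrt{n\,\Phi(f)}+\Phi(f)\big)$.
\end{lemma}

\begin{proof}
For $i\in T\in\I$, the net mass that one step carries from $T$ to $T-i$ is
$\delta\nu(T)-\delta\lambda_i\nu(T-i)=\delta\mu(T)\big(f(T)-f(T-i)\big)$.
Each such transfer affects two states, so
\[
  \DTV{\nu}{\nu P}\le\delta\sum_{T\in\I}\sum_{i\in T}\mu(T)\,\big|f(T)-f(T-i)\big|.
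\]
With $h=|\sqrt a-\sqrt b|$, Fact~\ref{fact:d}(c) gives $|a-b|\le h(2\sqrt a+h)\le2\sqrt{a\,d(a,b)}+d(a,b)$.
Apply this with $a=f(T)$ and $b=f(T-i)$.
The lemma follows from the Cauchy--Schwarz inequality, since $\sum_T\sum_{i\in T}\mu(T)f(T)=\sum_T\nu(T)|T|\le n$.
\end{proof}

\subsection{A greedy start}\label{sec:start}

\begin{lemma}\label{lem:start}
The density $f_0$ of $S_0$ satisfies $\Phi(f_0)\le n^2$.
\end{lemma}

\begin{proof}
The law of $S_0$ is $\mu$ conditioned on being a subset of $B$.
Thus $f_0$ equals a constant $c$ on subsets of $B$ and is zero elsewhere.
A term of $\Phi(f_0)$ is nonzero only if $T=S+i$ with $S\subseteq B$ and $i\notin B$, and then it equals $\mu(S+i)\,d(0,c)=\lambda_i\Pr[S_0=S]$.
Therefore
\[
  \Phi(f_0)=\sum_{i\notin B}\lambda_i\Pr[S_0+i\in\I].
\]
An element $i\notin B$ was rejected because $\{j\in B:j<i\}+i$ is dependent.
So $S_0+i$ can be independent only if $S_0$ misses some $j\in B$ with $j<i$.
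Each such $j$ is missed with probability $1/(1+\lambda_j)\le1/\lambda_i$.
By a union bound, every term of the sum is at most $n$.
\end{proof}

It remains to combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu_s$ be the law of the walk after $s$ steps, which has density $P^sf_0$.
Lemmas~\ref{lem:contract} and~\ref{lem:start} give $\Phi(P^sf_0)\le n^2(1-\delta)^s\le n^2(1-\delta/2)^{2s}$.
By Lemma~\ref{lem:step}, $\DTV{\nu_s}{\nu_{s+1}}\le3\delta n^2(1-\delta/2)^s$.
Since $\nu_s\to\mu$, the triangle inequality gives
\[
  \DTV{\nu_t}{\mu}\le\sum_{s\ge t}3\delta n^2(1-\delta/2)^s=6n^2(1-\delta/2)^t\le6n^2e^{-\delta t/2}\le\eps.
\]

Sorting the fields and constructing $S_0$ take time $O(n(\log n+\tO))$.
The move probabilities never change, so we compute their prefix sums once and draw each move by binary search in time $O(\log n)$.
Applying a move needs at most one oracle query.
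The total time is $O\big((n+t)(\log n+\tO)\big)$, which is the claimed bound.
\end{proof}

\end{document}
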